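\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\KS}{\textit{C}}
\DeclareMathOperator{\poly}{\textrm{poly}}
\DeclareMathOperator{\Sp}{Sp}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathbb{B}}
\begin{document}
\title{Two eavesdroppers and the definability\\ of Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of algorithmic information theory is contained in the qualitative relation ``$x$ can be reconstructed from $y$'', that is, $\KS(x|y)=O(\log n)$ for strings of length $\poly(n)$. This relation orders sequences of strings into a semilattice, a finite version of the Turing degrees.

Suppose that a recipient knows $a$, and an eavesdropper knows a string $c$ from which $a$ cannot be reconstructed. Muchnik showed that any secret unknown to the eavesdropper can be sent publicly so that only the recipient can reconstruct it. We prove that this remains possible against every second eavesdropper (who knows neither $a$ nor the secret) exactly when $\KS(a)\ge\KS(c)-O(\log n)$; here asymptotic statements are read along an ultrafilter. It follows that comparison and addition of complexities, with logarithmic precision, are first-order definable from the order alone.

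Then we show that the order also determines the strings: they can be interpreted in the semilattice so that the map from a string to its degree is definable. The elementary theory of the semilattice is equivalent to true second-order arithmetic, and every automorphism that acts on sequences term by term is the identity.
\end{abstract}

\section{Messages hidden from two eavesdroppers}

Muchnik~\cite{crypto} considered a recipient who knows $a$, an eavesdropper who knows $c$, and a public message $f$ that should deliver $b$ to the recipient only. For $a,b,c$ of length at most $N$ he found $f$ with
$$
\KS(b|a,f)=O(\log N),\qquad \KS(b|c,f)=\min\{\KS(a|c),\KS(b|c)\}+O(\log N).
$$
So whether the secret can be kept at all depends only on what the eavesdropper can reconstruct, and not on who knows more. In this section we show that a second eavesdropper changes this, and that the change can be used to \emph{define} complexity. First we describe the setting and state the main result.

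\subsection*{The semilattice of strings}

Consider sequences $x=(x_2,x_3,\ldots)$ of binary strings with $|x_n|\le\poly(n)$. Write $x\preceq y$ if $\KS(x_n|y_n)=O(\log n)$, and $x\equiv y$ if $x\preceq y\preceq x$. The equivalence classes, called \emph{degrees}, form an upper semilattice $\R$; the join of $x$ and $y$ is the pair $(x,y)$. This kind of structure was introduced by Chernov, Muchnik, Romashchenko, Shen and Vereshchagin~\cite{semilattice}. (We allow polynomial lengths; linear lengths are discussed at the end.) They showed that it is not a lattice, and that two elements with large mutual information may have infimum $0$. So the obvious way to read amounts of information off the order fails.

It is convenient to have a variant in which any two complexities are comparable. Fix a nonprincipal ultrafilter $U$ on the set of indices, and let $x\preceq y$ mean that for some constant $\kappa$ the inequality $\KS(x_n|y_n)\le\kappa\log n$ holds for $U$-almost all $n$. Call the resulting semilattice $\R_U$. When we speak of $\R_U$, the notation $O(\log n)$ and the words ``almost all'' refer to $U$; for $\R$ they have the usual meaning. \emph{Definable} means definable by a first-order formula without parameters whose only nonlogical symbol is $\preceq$.

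\begin{theorem}\label{th:main}
The following holds for $\R$ and for every $\R_U$.

\textup{(a)} The relations $\KS(x)\le\KS(y)+O(\log n)$ and $\KS(x)+\KS(y)=\KS(z)+O(\log n)$ are definable.

\textup{(b)} True second-order arithmetic is many-one reducible to the elementary theory of the semilattice, so this theory is undecidable. For $\R$ the two theories are many-one equivalent.

\textup{(c)} Polynomial-length sequences of nonempty strings \textup(identified if they agree for almost all $n$\textup), with concatenation and the constants $0,1$, can be interpreted in the semilattice so that the map sending a sequence to its degree is definable. Hence a relation between degrees is definable if and only if it is expressed by a first-order formula about such sequences that uses concatenation, $0$, $1$ and $\preceq$.

\textup{(d)} Every automorphism induced by a termwise map $(x_n)\mapsto(\pi_n(x_n))$ is the identity. The maps $\pi_n$ need not be computable.
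\end{theorem}

Some restriction in (d) is needed: exchanging the terms with indices $2j$ and $2j+1$ is an automorphism of $\R$. Here is a form of (d) that does not mention sequences.

\begin{corollary}\label{cor}
Let $\pi$ be a permutation of the set of all binary strings. Assume that each of the maps $\rho\in\{\pi,\pi^{-1}\}$ increases lengths at most polynomially and has the following property: for every $\kappa$ there is $\kappa'$ such that, for all $N\ge2$ and all $x,y$ of length at most $N$,
$$
\KS(x|y)\le\kappa\log N\quad\Rightarrow\quad\KS(\rho(x)|\rho(y))\le\kappa'\log N.
$$
Then $\KS(\pi(x)|x)+\KS(x|\pi(x))=O(\log N)$ for all $x$ of length at most $N$.
\end{corollary}

For the Turing degrees, the analogue of (b) is Simpson's theorem~\cite{simpson}, the analogue of (c) is the biinterpretability conjecture of Slaman and Woodin (see~\cite{slaman}), and rigidity is the subject of the recent preprint~\cite{rigid}. We borrow from that theory the general plan of coding sets by parameters~\cite{sw}, but use none of its results. We are not aware of earlier results of this kind for $\R$.

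\subsection*{Conventions}

Until the last subsection we work in $\R_U$ and omit the index $n$. A \emph{string} is a sequence as above, and a \emph{number} is a polynomially bounded sequence of nonnegative integers; a \emph{constant} does not depend on $n$. A set, list or function is \emph{internal} if it is given separately for each $n$, its elements and values being taken termwise. A statement that makes sense for each $n$ is considered true if it holds for almost all $n$. If such a statement is true for every element of an internal set, then for almost all $n$ it holds throughout the $n$th set (otherwise choose a counterexample for each $n$).

We write $\alpha\lesssim\beta$ for $\alpha\le\beta+O(\log n)$, and $\alpha\approx\beta$ for $\alpha\lesssim\beta\lesssim\alpha$. The negation of $\beta\lesssim\alpha$ is written $\alpha\ll\beta$. A number is \emph{small} if it is $\approx0$. Every number has small complexity, so an algorithm may be given several numbers for free. We use the Kolmogorov--Levin formula for the complexity of a pair and its standard consequences without comment, and put $I(x:y|z)=\KS(x|z)+\KS(y|z)-\KS(x,y|z)$.

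\subsection*{A cryptographic test for complexity}

\begin{theorem}\label{th:test}
In $\R_U$, let $a\not\preceq c$. Then $\KS(a)\gtrsim\KS(c)$ if and only if for all strings $b,d$ such that $a\not\preceq d$, $b\not\preceq c$ and $b\not\preceq d$ there is a string $f$ with
$$
b\preceq(a,f),\qquad b\not\preceq(c,f),\qquad b\not\preceq(d,f).
$$
\end{theorem}

In other words, the recipient knows at least as much as the eavesdropper $c$ exactly when secrets can be sent to her whoever else is listening. The two eavesdroppers do not cooperate. Secrecy here means that neither can reconstruct $b$; partial information may leak.

We use Muchnik's fingerprint theorem~\cite{codes} in the form given in~\cite[Theorem~5]{fork}:
\begin{quote}
for a string $u$, a number $t<|u|$ and a constant number of strings $y$, there is a string $h$ of length $t$ such that $\KS(h|u)\approx0$ and $\KS(h|y)\approx\min\{t,\KS(u|y)\}$ for each of these $y$.
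\end{quote}
(The restriction $t<|u|$ is removed by padding $u$.)

\begin{lemma}\label{l:hash}
Let $u$, $z$ and a constant number of strings $X$ be given, and let $t\lesssim\KS(u|z)$ be a number. There is $h\preceq u$ such that for each $X$
$$
\KS(X|z,h)\approx\min\{\KS(X|z),\ \KS(X,u|z)-t\}.
$$
\end{lemma}

\textbf{Proof}. Take a fingerprint of $u$ for the conditions $z$ and $(X,z)$. Then $\KS(h|z)\approx t$, and it remains to use the equality $\KS(X|z,h)\approx\KS(X|z)+\KS(h|X,z)-\KS(h|z)$.~$\Box$

\medskip
\textbf{Proof} of Theorem~\ref{th:test}, existence of the message. Let $\KS(a)\gtrsim\KS(c)$, and let $b,d$ be as in the statement. It is enough to find a string $z$ and a number $\ell$ such that
\begin{equation}\label{eq:level}
\KS(a|z),\ \KS(b,c|z),\ \KS(b,d|z)\gtrsim\ell,\qquad \KS(c|z),\ \KS(d|z)\ll\ell.
\end{equation}
Indeed, apply Lemma~\ref{l:hash} to $u=(a,b,c,d)$ and $t\approx\KS(u|z)-\ell$, and let $f=(z,h)$. Then $\KS(X|f)\approx\min\{\KS(X|z),\ell\}$ for all tuples $X$ made of $a,b,c,d$. So, given $f$, the tuples $a$, $(a,b)$, $(b,c)$ and $(b,d)$ have complexity $\approx\ell$, while $c$ and $d$ have complexity $\ll\ell$. This gives the three required relations.

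If $c$ and $d$ are comparable, let $z$ be the larger of them and let $\ell=\min\{\KS(a|z),\KS(b|z)\}$. Otherwise the number
$$
\varepsilon=\min\{\KS(a|c),\ \KS(a|d),\ \KS(b|c),\ \KS(b|d),\ \KS(d|c),\ \lfloor\KS(c|d)/2\rfloor\}
$$
is not small. We tell each eavesdropper all but $\varepsilon$ bits of what the other one knows. Apply Lemma~\ref{l:hash} to $d$, with empty condition and $t=\KS(d|c)-\varepsilon$, and get $h_1\preceq d$. Apply it again to $c$, with condition $h_1$ and $t=\KS(c|d)-\varepsilon$, and get $h_2$. Let $z=(h_1,h_2)$ and $I=\KS(c)+\KS(d)-\KS(c,d)$. Substituting one formula into the other, we get
$$
\KS(X|z)\approx\min\{\KS(X),\ I+\varepsilon+\KS(X|c),\ I+\varepsilon+\KS(X|d),\ I+2\varepsilon+\KS(X|c,d)\}.
$$
For $X=c$ and $X=d$ this is $\lesssim I+\varepsilon$. For $X=a$, $(b,c)$ and $(b,d)$ the last three terms are $\gtrsim I+2\varepsilon$ by the choice of $\varepsilon$. So is the first term: both $\KS(a)$ and $\KS(b,c)$ are $\gtrsim\KS(c)\approx I+\KS(c|d)$, and $\KS(b,d)\approx I+\KS(d|c)+\KS(b|d)$. Hence (\ref{eq:level}) holds with $\ell=I+2\varepsilon$.~$\Box$

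\subsection*{Combinatorial statement}

For the converse we make the two eavesdroppers neighbors in a graph whose small subgraphs are sparse. A message that is useful to the recipient confines them to a small subgraph, and there one of them can guess the other. This is a version of the construction of pairs with non-extractable mutual information~\cite{common,semilattice}, with one member of the pair prescribed. Let $\B^k$ be the set of $k$-bit strings.

\begin{lemma}\label{l:sparse}
For all integers $1\le l\le k$ there is a map $\Gamma\colon\B^k\times\B^l\to\B^k$ with the following property. If $A,B\subset\B^k$ both have $s$ elements and $1\le s\le2^{k-l}$, then fewer than $6ks$ pairs $(p,i)\in A\times\B^l$ satisfy $\Gamma(p,i)\in B$.
\end{lemma}

\textbf{Proof}. Choose the values of $\Gamma$ uniformly and independently. For fixed $A,B$ the expected number of such pairs is $s^22^{l-k}\le s$. By the Chernoff bound it reaches $6ks$ with probability at most $(e/6)^{6ks}\le2^{-6ks}$. There are at most $2^{2ks}$ choices of $A,B$, and $\sum_{s\ge1}2^{-4ks}<1$.~$\Box$

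\medskip
\textbf{Proof} of Theorem~\ref{th:test}, the converse. Let $\KS(a)\ll\KS(c)=k$. Replace $c$ by the first $k$-bit program found to print it; this does not change the degree. Let $l=\lfloor(k-\KS(a))/2\rfloor\gg0$, and let $\Gamma$ be the first map provided by Lemma~\ref{l:sparse}. Choose $i\in\B^l$ with $\KS(i|a,c)\ge l$, and put
$$
d=\Gamma(c,i),\qquad b=(c,d).
$$
The lemma with $s=1$ shows that $i\preceq b$, so $\KS(b)\approx k+l$. Since $c$ and $d$ have $k$ bits, $b\not\preceq c$ and $b\not\preceq d$. Also $\KS(a|d)\gtrsim\KS(a|c,i)\approx\KS(a|c)\gg0$.

Now let $b\preceq(a,f)$ and $\sigma=\max\{\KS(c|f),\KS(d|f)\}$. Then $\sigma\lesssim\KS(b|f)\lesssim\KS(a)\ll k-l$. The set $A=\{p\in\B^k:\KS(p|f)\le\sigma\}$ contains $c$ and $d$ and has fewer than $2^{\sigma+1}$ elements. By the lemma, fewer than $6k2^{\sigma+1}$ pairs $(p,j)$ have both $p$ and $\Gamma(p,j)$ in $A$. These pairs can be enumerated given $f$, and $(c,i)$ is among them. So $\KS(b|f)\lesssim\sigma$. If $\sigma=\KS(c|f)$, this means that $b\preceq(c,f)$; otherwise $b\preceq(d,f)$.~$\Box$

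\medskip
\textbf{Proof} of Theorem~\ref{th:main}(a) for $\R_U$. The join is definable. For $a\not\preceq c$, Theorem~\ref{th:test} defines the relation $\KS(a)\gtrsim\KS(c)$; for $a\preceq c$ this relation is equivalent to $c\preceq a$. Finally, $\KS(x)+\KS(y)$ is, up to a small number, the largest value of $\KS(x',y')$ over all $x',y'$ with $\KS(x')\approx\KS(x)$ and $\KS(y')\approx\KS(y)$.~$\Box$

\medskip
Every number is $\approx\KS(x)$ for some $x$. So from now on our formulas may contain variables for numbers (modulo small ones), addition, the relation $\lesssim$, and the terms $\KS(x|y)\approx\KS(x,y)-\KS(y)$.

\section{Sets of numbers encoded by a pair of strings}

In this section we write an arbitrary internal set of numbers into a pair of strings, in such a way that a formula can read it back. This gives arithmetic. Then we show that for sufficiently random pairs an algorithm can read the set as well.

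\subsection*{The spectrum of a pair}

For strings $x,y$ and a number $M$, the \emph{spectrum} $\Sp(x,y,M)$ is the set of all numbers $\alpha$ for which there is a string $z$ (a \emph{witness}) with
\begin{equation}\label{eq:sp}
\KS(x|z)\lesssim\alpha,\qquad\KS(y|z)\lesssim M-\alpha,\qquad\KS(x,y|z)\gtrsim M.
\end{equation}
For a witness all three inequalities are equalities (up to small numbers), and $I(x:y|z)\approx0$. Informally, $(x,y)$ is a typical edge of an almost complete bipartite graph with sides $2^\alpha$ and $2^{M-\alpha}$. The relation $\alpha\in\Sp(x,y,M)$ is definable, so formulas may quantify over spectra.

To make gaps in a spectrum we use Muchnik's example of a line and a point on it~\cite{common,semilattice}. The following property of this example is known (cf.~\cite[Theorem~1]{mixing}).

\begin{lemma}\label{l:line}
Let $A,B,r$ belong to the field with $2^M$ elements, and let $P=(A,r)$, $Q=(B,r+AB)$. If $I(P:Q|z)\approx0$, then $P\preceq z$ or $Q\preceq z$.
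\end{lemma}

\textbf{Proof}. View $P$ as a line and $Q$ as a point on it. Let $p=\KS(P|z)$ and $q=\KS(Q|z)$. Given $z$, enumerate the lines of conditional complexity at most $p$, the points of conditional complexity at most $q$, and the incidences between them. Two lines share at most one point, so by the Cauchy inequality there are $O(2^{p+q/2}+2^q)$ incidences. Hence $p+q\approx\KS(P,Q|z)\lesssim\max\{p+q/2,\,q\}$, and $q$ or $p$ is small.~$\Box$

\medskip
We identify an internal set $S\subset\{0,\ldots,M\}$ with its characteristic string. Let $\overline S$ be the set of all numbers that are $\approx$ to some element of $S$.

\begin{lemma}\label{l:code}
Let $M\gg0$, and let $S\subset\{0,\ldots,M\}$ be internal. Assume that $S\preceq u\preceq v$ and $\KS(v|u)\ge M(M+2)$. Then there are strings $x,y$ such that
$$
u\preceq x,\qquad u\preceq y,\qquad(x,y)\equiv v,\qquad\Sp(x,y,M)=\overline S.
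$$
In particular, $\overline S$ is a spectrum for every internal set $S$ bounded by a number.
\end{lemma}

The idea is to start with independent strings $a$ and $b$, which could share $M$ bits of uncertainty in any proportion. For every gap of $S$ we add one line and one point, which force a witness to reveal either a long suffix of $a$ or a long prefix of $b$. A given $\alpha$ is tested against one gap only, so the errors do not accumulate.

\medskip
\textbf{Proof}. If $S$ is empty, take $x=y=v$; then (\ref{eq:sp}) would imply $M\approx0$. Otherwise let $S=\{s_0<\ldots<s_k\}$ and
$$
T=s_k+(M-s_0)+kM\le M(M+2).
$$
Take the first shortest program for $v$ given $u$, call its first $T$ bits $r$, and append its other bits to $u$. After this change $v\equiv(u,r)$ and $\KS(r|u)\approx T$.

Cut $r$ into a string $a$ whose bits are indexed by $(0,s_k]$, a string $b$ whose bits are indexed by $(s_0,M]$, and $k$ elements $r_0,\ldots,r_{k-1}$ of the field with $2^M$ elements. For $0\le i<k$ consider the substrings
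$$
A_i=a(s_i,s_k],\qquad B_i=b(s_0,s_{i+1}].
$$
Pad them with zeros to get field elements, and let $r'_i=r_i+A_iB_i$. Put
$$
x=(u,a,r_0,\ldots,r_{k-1}),\qquad y=(u,b,r'_0,\ldots,r'_{k-1}).
$$
Since $S\preceq u$, we have $(x,y)\equiv v$, as well as $x\preceq(y,a)$ and $y\preceq(x,b)$.

Let us find a witness for $s_j$. Let $z$ consist of $u$, the substrings $a(s_j,s_k]$ and $b(s_0,s_j]$, the elements $r_i$ for $i\ge j$, and the elements $r'_i$ for $i<j$. Besides $u$ it contains $T-M$ bits, so $\KS(x,y|z)\gtrsim M$. The string $z$ determines $B_i$ for $i<j$, so $x$ is obtained from $z$ and the $s_j$ missing bits of $a$. It also determines $A_i$ for $i\ge j$, so $y$ is obtained from $z$ and the $M-s_j$ missing bits of $b$. Thus $\overline S\subset\Sp(x,y,M)$.

Conversely, let $z$ be a witness for $\alpha$. Then
$$
\alpha\approx\KS(x|y,z)\lesssim\KS(a|z),\qquad M-\alpha\approx\KS(y|x,z)\lesssim\KS(b|z).
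$$
In particular $s_0\lesssim\alpha\lesssim s_k$. If $\alpha\notin\overline S$, there is a number $i$ with $s_i\ll\alpha\ll s_{i+1}$. The strings $(A_i,r_i)\preceq x$ and $(B_i,r'_i)\preceq y$ have small mutual information given $z$, so $A_i\preceq z$ or $B_i\preceq z$ by Lemma~\ref{l:line}. In the first case $\alpha\lesssim\KS(a|z)\lesssim s_i$. In the second case $M-\alpha\lesssim\KS(b|z)\lesssim M-s_{i+1}$. Both contradict the choice of $i$.~$\Box$

\subsection*{Arithmetic}

\textbf{Proof} of Theorem~\ref{th:main}(b) for $\R_U$. Fix any number $m\gg0$. Say that a spectrum \emph{climbs to $t$} if it contains $0$ and, together with every element $s\ll t$, contains $s+m$. Call $t$ \emph{unavoidable} if it belongs to every spectrum that climbs to $t$. We claim that $t$ is unavoidable exactly when $t\approx jm$ for a \emph{constant} $j$.

Such numbers are unavoidable by ordinary induction. Conversely, let $t$ be unavoidable. Applying Lemma~\ref{l:code} to the set of multiples of $m$ up to $t+m$, we see that $t\approx km$ for some number $k$. If $k$ is bounded by a constant, it equals a constant for almost all $n$. If not, small errors can add up so that we step over $t$. Namely, let $\lambda=\lceil\log n\rceil$ and $k'=\min\{k,\lfloor m/(2\lambda)\rfloor\}$. Then $k'$ exceeds every constant, so $0\ll k'\lambda\le m/2$. Consider
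$$
S=\{\,im+\lambda\min\{i,k'\}\ :\ 0\le i\le k\,\}.
$$
Consecutive elements differ by $\approx m$; the last one is $\gg t$ and all the others are $\ll t$. So the spectrum $\overline S$ climbs to $t$ and does not contain it, a contradiction.

Thus the unavoidable numbers, modulo small ones, form a copy of $(\mathbb N,+)$. Every set $X\subset\mathbb N$ is cut out of this copy by a spectrum: use the internal set whose $n$th term is $\{jm_n:j\in X,\ j\le n\}$. So we can quantify over all subsets of $\mathbb N$. Multiplication is then defined in the classical way. An integer $i$ divides $j$ if $j$ belongs to every set that contains $0$ and is closed under adding $i$; the least common multiple of $i$ and $i+1$ gives $i^2$; squares give products. This works for every $m\gg0$, so the parameter $m$ can be quantified away.~$\Box$

\subsection*{The spectrum of a random pair}

A \emph{table} of a spectrum $K$ is an internal function $\tau$ such that $\alpha\in K$ if and only if $\tau(\alpha)$ is small. Every spectrum has a table: let $\tau(\alpha)$ be the least $e\ge0$ such that some $z$ of length at most $2^e$ satisfies the inequalities~(\ref{eq:sp}) with additive error $e$. This table refers to the noncomputable function $\KS$. For sufficiently random pairs it can be replaced by a computable one. We use a greedy covering argument of a standard kind (cf.~\cite{stability,distortion}); $\mathbf0'$ is the oracle for the halting problem.

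\begin{lemma}\label{l:read}
Let $r$ have length $T$ and $\KS^{\mathbf0'}(r|u)\gtrsim T$. Assume that $u\preceq x$, $u\preceq y$ and $(x,y)\equiv(u,r)$. Then for every $M$ the spectrum $\Sp(x,y,M)$ has a table that is computed from $(u,r)$ by a program of small length.
\end{lemma}

\textbf{Proof}. First we place $(x,y)$ in an explicit graph. Some program $p$ of small length maps $(u,r)$ to $(x,y)$. Enumerate all $r'\in\B^T$ for which $p(u,r')$ halts and prints a pair, and cut this enumeration into blocks of $2^{T-\gamma}$ elements. If $r'$ is in the last, incomplete block, then
$$
\KS^{\mathbf0'}(r'|u)\le T-\gamma+2|p|+O(\log n),
$$
where the hidden constant does not depend on $\gamma\le T$. So for a suitable small $\gamma$ the string $r$ lies in a complete block. (If $T$ is small, take $\gamma=T$.) The number of complete blocks takes $\gamma+1$ bits. Hence a program of small length computes from $u$ the list $G$ of all pairs $p(u,r')$ with $r'$ in complete blocks. We have
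$$
(x,y)\in G,\qquad\#G\le2^T,\qquad\KS(x,y|u)\approx T.
$$

For $\alpha\le M$, call a rectangle $A\times B$ \emph{admissible} if $\#A\le2^\alpha$ and $\#B\le2^{M-\alpha}$. For $0\le e\le M$ consider the following process: while some admissible rectangle contains at least $2^{M-e}$ remaining pairs of $G$, take the first such rectangle and delete these pairs. Let $\tau(\alpha)$ be the least $e$ for which the process deletes $(x,y)$; it certainly does so for $e=M$. For $\alpha>M$ put $\tau(\alpha)=\tau(M)+\alpha-M$. This function is computable from $G$, $M$ and $(x,y)$. It remains to check that it is a table, and it is enough to consider $\alpha\le M$.

Assume that $e=\tau(\alpha)$ is small. The process makes at most $2^{T-M+e}$ steps. Let $z$ consist of $u$ and the number of the step that deletes $(x,y)$. Then $z$ determines an admissible rectangle containing $(x,y)$, and $\KS(x,y|z)\gtrsim T-(T-M+e)\approx M$. So $z$ is a witness for $\alpha$.

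Now assume that $z$ is a witness for $\alpha$. Since $u\preceq x$ and $u\preceq y$, we have $\KS(u|z)\lesssim I(x:y|z)\approx0$, so $G$ has small complexity given $z$. The rectangle
$$
\{x':\KS(x'|z)\le\KS(x|z)\}\times\{y':\KS(y'|z)\le\KS(y|z)\}
$$
is covered by $2^\sigma$ admissible ones, where $\sigma$ is small. If $\tau(\alpha)>0$, run the process with $e=\tau(\alpha)-1$. At its end fewer than $2^{M-e+\sigma}$ pairs of $G$ remain in this rectangle, and $(x,y)$ is one of them. Enumerating them, we get $M\lesssim\KS(x,y|z)\lesssim M-e$. So $\tau(\alpha)$ is small.~$\Box$

\section{Recovering the strings, rigidity and open questions}

Two spectra can spell out a string $w$: one marks its zeros and the other its ones. In this section we find the \emph{degree} of $w$ from such a spelling, using the order only. The idea is that somebody who knows $w$ can turn any long random string into a spelling of $w$ (Lemma~\ref{l:code}), while somebody who does not know $w$ cannot (Lemma~\ref{l:read}).

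\subsection*{Names of strings}

Consider numbers $m\gg0$ and $R$ and two disjoint spectra $K_j=\Sp(x_j,y_j,M_j)$, $j=0,1$. The elements of $K_j$ are called \emph{marks with label $j$}. These parameters form a \emph{name} if
\begin{itemize}
\item all marks are $\lesssim R$;
\item for any two marks $s,s'$, either $s\approx s'$ or $|s-s'|\gtrsim m$;
\item for every number $t\lesssim R$ there is a mark $s$ with $|s-t|\lesssim m/2$.
\end{itemize}
Being a name is a definable property. A name \emph{denotes} a string $w=w_0\ldots w_L$ if there is an internal list of marks $s_0<\ldots<s_L$ such that every mark is $\approx s_i$ for exactly one $i$, and $s_i$ has label $w_i$. By Lemma~\ref{l:code}, every nonempty string $w$ has a \emph{standard name} with any given unit $m\gg0$: take $R=Lm$ and $K_j=\overline{\{im:w_i=j\}}$.

\begin{lemma}\label{l:names}
Every name denotes exactly one string. This string can be computed from $m$, $R$ and any tables $\tau_0,\tau_1$ of $K_0,K_1$. Equality and concatenation of the denoted strings are definable relations between names.
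\end{lemma}

\textbf{Proof}. For each integer $t\in[0,R]$ let $\mu(t)$ be the first nonnegative integer that minimizes $\min\{\tau_0,\tau_1\}$ among those within distance $2m/3$ of $t$. By the third condition $\mu(t)$ is a mark. By the second one $\mu(t)\approx t$ if $t$ is a mark, so every mark is $\approx$ to a value of $\mu$. Scan these values in increasing order, discarding each one that is closer than $m/2$ to the last value kept. The values kept form the required list $s_0,\ldots,s_L$, and $w_i=0$ exactly when $\tau_0(s_i)<\tau_1(s_i)$.

If two lists fit the same name, send each element of the first to the nearest element of the second. This is an internal increasing bijection that preserves labels. Hence the two strings are equal for almost all $n$.

Let $\mathbf p$ and $\mathbf q$ be names. A \emph{block} of $\mathbf q$ consists of all its marks between two given marks, inclusive. Say that $\mathbf p$ \emph{matches} a block if for some spectrum $K$ the relation $s+t\in K$, between the marks $s$ of $\mathbf p$ and the marks $t$ of the block, is (modulo small numbers) an increasing bijection that preserves labels. This is a definable property. Such a bijection is internal: it sends $s_i$ to the element $t_j$ of the block's list that minimizes $\tau(s_i+t_j)$, where $\tau$ is a table of $K$. So the labels of the block spell the string denoted by $\mathbf p$.

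Conversely, let $\mathbf q$ be a standard name with unit $m'\gg R$, where $R$ is the bound in $\mathbf p$. Assume that a block of $\mathbf q$ starting at position $j$ spells the string denoted by $\mathbf p$. Then $K=\overline{\{s_i+(j+i)m':0\le i\le L\}}$ provides a match. Indeed, since $m'\gg R$, a sum $s+t$ determines both marks $s$ and $t$ up to small numbers.

Therefore two names denote the same string if and only if both match the block of all marks of some third name. Likewise, $\mathbf p$ denotes the concatenation of the strings denoted by $\mathbf p'$ and $\mathbf p''$ if and only if, for some name $\mathbf q$, the name $\mathbf p$ matches the block of all marks of $\mathbf q$, while $\mathbf p'$ and $\mathbf p''$ match an initial block of $\mathbf q$ and its complement.~$\Box$

\subsection*{Main result}

\begin{lemma}\label{l:degree}
Let $w$ be a nonempty string. Then $w\preceq u$ if and only if there is a number $T$ with the following property: for every $v\succeq u$ with $\KS(v|u)\gtrsim T$, the string $w$ has a name in which
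$$
u\preceq x_j,\qquad u\preceq y_j,\qquad(x_j,y_j)\equiv v\qquad(j=0,1).
$$
\end{lemma}

\textbf{Proof}. Let $w\preceq u$. Put $M=n|w|$ and $T=M(M+2)+n$. The sets $\{in:w_i=j\}$ are $\preceq u$, so Lemma~\ref{l:code} provides a standard name with unit $n$ of the required form.

Conversely, let $T$ have this property. Choose $r\in\B^T$ with $\KS^{\mathbf0'}(r|u,w)\ge T$, and take the name provided for $v=(u,r)$. By Lemma~\ref{l:read} both its spectra have tables computed from $v$ by programs of small length. By Lemma~\ref{l:names} we get $w\preceq(u,r)$. But $I(w:r|u)\approx0$ by the choice of $r$, so $\KS(w|u)\approx\KS(w|u,r)\approx0$.~$\Box$

\medskip
\textbf{Proof} of Theorem~\ref{th:main}(c) for $\R_U$. Lemma~\ref{l:names} interprets nonempty strings with concatenation; the strings $0$ and $1$ are denoted by names with a single mark. The condition in Lemma~\ref{l:degree} is a first-order statement about $u$ and a name of $w$. The degree of $w$ is the least $u$ that satisfies it. This also defines $\preceq$ on names, so every formula about strings can be translated into a formula about degrees. The opposite translation is trivial.~$\Box$

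\medskip
\textbf{Proof} of Theorem~\ref{th:main}(d) for $\R_U$. Let $\pi$ be a termwise automorphism. By (a), it induces an increasing bijection $\varphi$ of numbers modulo small ones, with $\varphi(\KS(x))\approx\KS(\pi(x))$. This bijection is given by an internal function: let $\varphi_n(\alpha)=\KS(\pi_n(\xi_\alpha))$, where $\xi_\alpha$ is a fixed incompressible string of length $\alpha$.

Let $\mathbf p$ be a name of $w$, with the list of marks $s_0,\ldots,s_L$. Since $\pi$ preserves definable relations, $\pi(\mathbf p)$ is a name, and its marks with label $j$ are the $\varphi$-images of those of $\mathbf p$. The list $\varphi(s_0),\ldots,\varphi(s_L)$ is internal, so $\pi(\mathbf p)$ denotes the same string $w$. The map from a name to the degree of its string is definable and hence commutes with $\pi$. Therefore $\pi(w)\equiv w$.~$\Box$

\medskip
\textbf{Proof} of Corollary~\ref{cor}. The assumptions say that $\pi$ induces a termwise automorphism of every $\R_U$. Let $x_n$ maximize $\KS(\pi(x)|x)+\KS(x|\pi(x))$ over the strings of length at most $n$. If this maximum is not $O(\log n)$, its ratio to $\log n$ tends to infinity along some infinite set. A nonprincipal ultrafilter containing this set contradicts (d).~$\Box$

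\subsection*{Removing the ultrafilter}

Theorem~\ref{th:test} does not hold literally in $\R$, because a message may defeat one eavesdropper for even $n$ and the other for odd $n$. So we have to speak about sets of indices in the language of the order. Muchnik's theorem without side information does this. It says~\cite[Theorem~3]{crypto} that for all $s,t$ there is $f$ of length $\KS(t|s)$ with $\KS(t|s,f)=O(\log n)$ and $\KS(t|f)=\min\{\KS(s),\KS(t)\}+O(\log n)$. No $f$ with $t\preceq(s,f)$ can make $\KS(t|f)$ larger. Hence in $\R$ the formula
$$
s\perp t\quad:\Longleftrightarrow\quad\forall f\ \bigl(t\preceq(s,f)\ \Rightarrow\ t\preceq f\bigr)
$$
means that $\min\{\KS(s_n),\KS(t_n)\}=O(\log n)$.

\medskip
\textbf{Proof} of Theorem~\ref{th:main} for $\R$. We use forcing with infinite sets of indices, ordered by inclusion modulo finite sets. It is countably closed, so it adds no new sequences of strings or subsets of $\mathbb N$, and the generic object $U$ is a nonprincipal ultrafilter. Everything proved above applies to $\R_U$ in the extension, and the formulas we constructed do not depend on $U$. Note that a bound $\alpha_n\le O(\log n)$ is forced (by all conditions) exactly when it holds in the usual sense. Similarly, an equality of strings is forced exactly when it holds for all large $n$.

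For $s\in\R$ let $[s]$ be the Boolean value of the statement ``$s\ne0$ in $\R_U$''. It is nonzero exactly when $s\ne0$ in $\R$. Every condition $E$ has the form $[s]$: let $s_n$ be an incompressible $n$-bit string for $n\in E$ and the empty string otherwise. Furthermore, $[s]\wedge[t]=0$ exactly when $s\perp t$. Therefore $[s']\le[s]$ exactly when $s\perp t$ implies $s'\perp t$ for all $t$, and this relation is definable in $\R$.

Now induction on a formula $\psi$ shows that ``$[s]$ forces $\R_U\models\psi(\bar x)$'' is a definable relation in $\R$, effectively in $\psi$. Indeed, $[s]$ forces $x\preceq y$ if and only if $\min\{\KS(s),\KS(x|y)\}=O(\log n)$, that is, if and only if $x\preceq(y,t)$ for some $t$ with $s\perp t$. It forces $\lnot\psi$ if and only if no nonzero $[s']\le[s]$ forces $\psi$. Conjunctions and universal quantifiers commute with forcing, since there are no new strings.

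Applying this to our formulas, we get (a) and the reduction in (b). The opposite reduction is immediate, because $\preceq$ is an arithmetical relation between sequences. For (c), use the tuples that are forced to be names. The extraction of a string from a name (with the tables defined before Lemma~\ref{l:read}) and the construction of a standard name with unit $n$ are performed termwise and do not depend on $U$. So each such tuple denotes one sequence, up to finitely many terms, and every sequence of nonempty strings is denoted. Equality, concatenation and the degree of the denoted sequences are defined by forcing the corresponding formulas.

Finally, let $\pi$ be a termwise automorphism of $\R$. Given $x,y$ and a set $E$ of indices, replace $x_n$ by $y_n$ for $n\notin E$. This shows that $\KS(x_n|y_n)=O(\log n)$ on $E$ if and only if $\KS(\pi_n(x_n)|\pi_n(y_n))=O(\log n)$ on $E$. So $\pi$ induces a termwise automorphism of every $\R_U$. Then $\pi(x)\equiv x$ in every $\R_U$, and therefore in $\R$. Theorem~\ref{th:main} is proved.~$\Box$

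\medskip
\textbf{Remark}. Parts (a) and (b) remain true if all lengths and numbers are required to be $O(n)$. The auxiliary strings used for (a) and for defining forcing have linear length, and Lemma~\ref{l:code} is available for $M=O(\sqrt n)$. Take $0\ll m\le n^{1/4}$. The description of unavoidable numbers is then valid for $t\le\sqrt n$. Larger $t$ are excluded by also requiring that every $t'\lesssim t$ be within distance $\lesssim m$ of an unavoidable number; this fails for $t'=\lfloor n^{1/3}\rfloor$. Subsets of $\mathbb N$ are encoded using $j\le n^{1/4}$. So a sentence of second-order arithmetic is true exactly when there is $m_0\gg0$ such that its translation holds for all $m$ with $0\ll m\lesssim m_0$.

\bigskip
\textbf{Open questions}

\begin{enumerate}
\item Statements of the form ``for all strings with a given pattern of who knows what, there is a message with a given pattern of who learns what'' are $\forall\exists$-sentences about $\R_U$ (with the join in the language). Is this fragment decidable?

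\item A name of a string is polynomially longer than the string itself. Do parts (c) and (d) of Theorem~\ref{th:main} hold if only linear lengths are allowed?

\item What are the automorphisms of $\R$ that are not termwise? Is it consistent with set theory that all of them come from renumbering the terms?
\end{enumerate}

\end{document}
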